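# Learning to Benchmark for Almost Every Prior: The Exceptional Set Has Dimension $d/(2\gamma)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Noshad, Xu and Hero (2019) state that the Bayes error can be estimated with mean squared error $O(1/N)$ whenever the class densities are bounded below and have Hölder smoothness $\gamma$ at least the dimension $d$. We determine how much of this statement any estimator can deliver. Fix the densities, and call a class prior *exceptional* if the rate fails there. For every estimator we construct a single pair of densities whose exceptional set has Hausdorff dimension at least $\min\{1,d/(2\gamma)\}$. A modified Chebyshev ensemble never exceeds this dimension. The rate is attainable for almost every prior exactly when $\gamma\ge d/2$, for an open dense set of priors exactly when $\gamma\ge d$, and for all priors at no finite smoothness.

We also find the dimension for slower rates and for any number of classes. Finally, the lower bound on the densities can be dropped without changing the dimension when $\gamma>d$. When $\gamma<d$, dropping it can make almost every prior exceptional.

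## 1. Introduction

This paper asks for which class priors the best achievable misclassification error can be learned at the parametric rate. We observe $N$ independent copies of $(X,T)$, where $X\in\Omega=[0,1]^d$ and $T\in\{1,\dots,\lambda\}$. Class $i$ has prior probability $p_i>0$ and density $f_i$. Writing $g_i=p_if_i$, the Bayes error is
$$\mathcal E_{\mathbf p}=1-\int_\Omega\max_i g_i(x)\,dx .$$
For two classes we put $p=p_1$, so that
$$\mathcal E_p=\frac12-\frac12\int_\Omega|pf_1-(1-p)f_2| . \tag{1}$$

One line of work estimates divergences that bound the Bayes error (Berisha et al., 2016; Moon et al., 2018). Noshad et al. (2019) proposed to estimate the error itself, a task they call *learning to benchmark*. They combine $\varepsilon$-ball density ratio estimates with Chebyshev weights, and state a mean squared error (MSE) of $O(1/N)$ for $\gamma\ge d$. They also conjecture that their assumption of explicit density bounds can be relaxed.

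Several results limit what can be expected. Without smoothness, every estimator converges arbitrarily slowly on some distribution (Antos et al., 1999). With smoothness, (1) is essentially an $L_1$ norm, whose minimax rate in white noise is only logarithmically better than the rate for estimating the function (Lepski et al., 1999; Han et al., 2020). Butucea et al. (2007) treat the related excess mass of a density. On the positive side, a margin condition with exponent $s$ (Mammen and Tsybakov, 1999) permits classifiers with excess error $N^{-(1+s)\gamma/(2\gamma+d)}$ (Audibert and Tsybakov, 2007).

The minimax lower bounds use functions that change with $N$ and are tuned to one threshold. They leave open whether a fixed pair of smooth densities can be difficult at one prior, at uncountably many, or at most of them. We settle this question. Our contributions are the following.

- We construct fixed densities that are difficult on a fractal set of priors (Theorem 1). Every estimator has, for some pair, an exceptional set of dimension at least $\min\{1,d/(2\gamma)\}$ (Corollary 2).
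- A modified Chebyshev ensemble matches this bound without knowing the smoothness or the density bounds (Theorem 3). The two results characterize the difficult sets of priors up to boundary cases (Corollary 4).
- We determine when the densities may be allowed to vanish, apart from the endpoint $\gamma=d$ (Theorem 5).
- For $\lambda$ classes, the sharp dimension is $\lambda-2+\min\{1,d/(2\gamma)\}$ (Theorem 6).

| Smoothness | Densities bounded below | Densities may vanish |
|---|---|---|
| $\gamma<d/2$ | almost all of an interval | almost all of $(0,1)$ |
| $d/2\le\gamma<d$ | null, dimension $d/(2\gamma)$, can be residual in an interval | almost all of $(0,1)$ |
| $\gamma=d$ | nowhere dense, dimension $1/2$ | not determined here |
| $\gamma>d$ | nowhere dense, dimension $d/(2\gamma)$ | dimension $d/(2\gamma)$ |

*Table 1: The set of priors at which MSE $O(1/N)$ fails, for the best estimator and the worst fixed pair of densities.*

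Our lower bound uses moment matching (Lepski et al., 1999; Cai and Low, 2011), the superposition of difficult instances for different sample sizes (Antos et al., 2000), and nested cubes in the manner of Whitney (1935). The new step is to share the volume of the domain among a continuum of priors according to an arbitrary measure, while preserving smoothness. Theorem 3 combines known tools: the plug-in analysis of Audibert and Tsybakov, hold-out selection (Blanchard and Massart, 2006), and classical geometric measure theory.

Section 2 gives the lower bound, and Section 3 gives the matching estimators. Section 4 treats several classes, and Section 5 concludes. Proofs are in the appendices.

## 2. Limits of Benchmark Learning for Binary Classification

We first define exceptional priors and then state the lower bound.

### 2.1 Exceptional Priors

Let $\gamma>0$ and $q=\lfloor\gamma\rfloor$. The space $C^\gamma$, with its usual norm $\|\cdot\|_\gamma$, consists of the functions on $\Omega$ with continuous derivatives up to order $q$, those of order $q$ being Hölder with exponent $\gamma-q$.

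**Assumptions:**

**A.1.** The class densities are bounded below by a positive constant.

**A.2.** The class densities belong to $C^\gamma$.

Let $\mathcal F_\gamma$ be the set of pairs satisfying both assumptions. An *estimator* is a sequence of measurable maps $\widehat{\mathcal E}_N$ from $N$ labelled samples to $[0,1]$.

**Definition.** Fix an estimator and a pair of densities. Let $R_N(p)$ be the root MSE under the prior $p$. The *exceptional set at rate* $\rho$ is
$$\mathcal X_\rho=\Big\{p\in(0,1):\ \sup_N N^\rho R_N(p)=\infty\Big\}.$$

Thus the MSE is $O(1/N)$ exactly when $p\notin\mathcal X_{1/2}$. The implied constant may depend on the densities and the prior. The sets $\mathcal X_\rho$ increase with $\rho$.

The risk $R_N$ is jointly continuous in the prior and the densities, with the uniform norm on the latter. Hence $\mathcal X_\rho$ is a $G_\delta$ set, and the event $p\in\mathcal X_\rho$ is jointly measurable in the prior and the densities.

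Put
$$\rho_0=\frac{\gamma}{2\gamma+d},\qquad \alpha(\rho)=\frac{\rho}{\rho_0}-1,\qquad\text{so that}\qquad \alpha(1/2)=\frac d{2\gamma}.$$
We write $|A|$ for Lebesgue measure, $\mathcal H^s$ for Hausdorff measure, $\dim_H$ for Hausdorff dimension and $\overline{\dim}_B$ for upper box dimension. The lower local dimension of a measure $\mu$ at $p$ is
$$\underline{\dim}(\mu,p)=\liminf_{r\to0}\frac{\log\mu([p-r,p+r])}{\log r}.$$

### 2.2 Lower Bound

**Theorem 1.** *Let $\Gamma\subset(0,1)$ be a nonempty compact set with $\overline{\dim}_B\Gamma<d/\gamma$, and let $\mu$ be a finite Borel measure on $\mathbb R$. There is a random pair in $\mathcal F_\gamma$ such that*
$$\Pr(p\in\mathcal X_\rho)=1$$
*for every estimator, every $p\in\Gamma$, and every $\rho$ with $\alpha(\rho)>\underline{\dim}(\mu,p)$. Its Hölder norms are bounded above, and its values are bounded below, by positive nonrandom constants.*

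**Proof.** See Appendix A.

The pair is drawn once and does not change with $N$. Its law does not depend on the estimator, so the conclusion also holds for estimators that are told $p$.

**Corollary 2.** *Fix any estimator and a compact interval $I\subset(0,1)$ of positive length.*

*(i) There is a pair in $\mathcal F_\gamma$ such that, simultaneously for all $\rho\in(\rho_0,1/2]$,*
$$\dim_H\mathcal X_\rho\ge\min\{1,\alpha(\rho)\},$$
*and $\mathcal X_\rho$ contains almost every point of $I$ whenever $\alpha(\rho)>1$.*

*(ii) If $\gamma<d$, there is a pair in $\mathcal F_\gamma$ for which $\bigcap_{\rho>\rho_0}\mathcal X_\rho$ contains a dense $G_\delta$ subset of $I$.*

**Proof.** See Appendix C.

A heuristic count explains the exponent. At sample size $N$, perturbations of height $h^\gamma$ on cells of side $h=N^{-1/(2\gamma+d)}$ are barely visible. Each cell on which the two classes nearly tie hides about $h^{\gamma+d}$ of the Bayes error. Since $N^{-1/2}=h^{\gamma+d/2}$, about $h^{-d/2}$ cells suffice to spoil an interval of priors of length $h^\gamma$. The domain has room for $h^{-d/2}$ such groups of cells, which suggests dimension $d/(2\gamma)$.

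**Remark.** Take $\Gamma=\{1/2\}$ and let $\mu$ be a point mass there. Theorem 1 shows that the $O(1/N)$ statement in Section 3.1 of Noshad et al. (2019) cannot hold under their assumptions, for any estimator. This includes sampling with fixed class sizes $N_1=N_2$, because $3N_1$ labelled samples contain $N_1$ from each class except with exponentially small probability. Their Appendix C bounds the pointwise variance of the density ratio estimate by $O(1/N)$. Counts in balls of radius $\varepsilon$ give order $1/(N\varepsilon^d)$.

**Remark.** In Corollary 2(i), "almost every" cannot be replaced by "every". Let $\hat p$ be the frequency of class 1, and let $\Psi$ be a Lipschitz function rising from $0$ to $1$ across $I$. For each pair there is a $p\in I$ with $\Psi(p)=\mathcal E_p$. At that prior, $\Psi(\hat p)$ has MSE $O(1/N)$.

## 3. Ensemble Learners with the Smallest Exceptional Set

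We now show that the lower bound is sharp, and then examine the role of A.1.

### 3.1 Construction of the Estimator

For $L\ge1$ and $1\le l\le L$, define
$$\xi_l=\frac12+\frac12\cos\frac{(2l-1)\pi}{2L},\qquad w_l=\prod_{k\ne l}\frac{\xi_k}{\xi_k-\xi_l}.$$
By Lagrange interpolation, $\sum_lw_lP(\xi_l)=P(0)$ for every polynomial of degree less than $L$. For $L=d+1$ these are the Chebyshev weights of Noshad et al. (2019).

To avoid boundary bias, we replace the $\varepsilon$-ball by $\Omega_\varepsilon(x)=x+\varepsilon(\Omega-x)$, which lies in $\Omega$ for $\varepsilon\le1$. Given $n$ samples, put
$$\hat g_i^{L,\varepsilon}(x)=\sum_{l=1}^Lw_l\,\frac{\#\{k:\ T_k=i,\ X_k\in\Omega_{\xi_l\varepsilon}(x)\}}{n(\xi_l\varepsilon)^d}.$$

**Algorithm 1: Ensemble benchmark learner** (for $N\ge6$)

1. Form three disjoint folds of size $n=\lfloor N/3\rfloor$.
2. On the first fold, build the classifiers $x\mapsto\arg\max_i\hat g_i^{L,2^{-j}}(x)$ for $1\le L,j\le\lceil\log_2n\rceil$.
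3. Select the classifier with the fewest errors on the second fold, and record its error frequency on the third.
4. Output the average of this frequency over the three cyclic orders of the folds.

All ties are broken by a fixed rule.

### 3.2 Convergence Analysis

**Theorem 3.** *For every $\gamma>0$ and every pair in $\mathcal F_\gamma$, Algorithm 1 has the following properties.*

*(i) The set $\mathcal X_{\rho_0}$ is empty. If $\rho\in(\rho_0,1/2]$ and $\alpha(\rho)\le1$, then $\mathcal H^{\alpha(\rho)}(\mathcal X_\rho)=0$.*

*(ii) If $\gamma\ge d$, then $\mathcal X_{1/2}$ lies in a compact null set of upper box dimension at most $d/\gamma$.*

*(iii) If $\gamma>d/2$, then for all $p$ outside a set of Hausdorff dimension at most $d/(2\gamma)$,*
$$\sqrt N\,(\widehat{\mathcal E}_N-\mathcal E_p)\ \Rightarrow\ \mathcal N\big(0,\mathcal E_p(1-\mathcal E_p)\big).$$

**Proof.** See Appendix B.

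Call a set $E$ of priors *$\rho$-hard* if some random pair in $\mathcal F_\gamma$ satisfies $\Pr(p\in\mathcal X_\rho)=1$ for every estimator and every $p\in E$. Two different dimensions govern this property.

**Corollary 4.** *Let $\rho\in(\rho_0,1/2]$, and let $E$ be a nonempty Borel set with closure in $(0,1)$. If*
$$\dim_HE<\alpha(\rho)\qquad\text{and}\qquad\overline{\dim}_BE<d/\gamma,$$
*then $E$ is $\rho$-hard. If either inequality is strictly reversed, then $E$ is not $\rho$-hard.*

**Proof.** See Appendix C.

Both conditions matter. At the parametric rate, a copy of the middle-thirds Cantor set is hard for $\gamma<d\log3/\log4$ and is not hard above that value. The countable set $\{1/2+1/k:k\ge3\}$ has box dimension $1/2$, so its threshold is $\gamma=2d$.

### 3.3 Densities That May Vanish

Algorithm 1 does not need to know the density bounds. The next theorem shows when a positive lower bound need not exist at all.

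**Theorem 5.** *Assume only A.2.*

*(i) There is an estimator, depending on $\gamma$, such that $\dim_H\mathcal X_\rho\le\alpha(\rho)$ for every pair and every $\rho\in(\rho_0,1/2]$ with $\rho<\gamma/(\gamma+d)$.*

*(ii) There is a random pair such that $\Pr(p\in\mathcal X_\rho)=1$ for every estimator, every $p\in(0,1)$ and every $\rho>\gamma/(\gamma+d)$.*

**Proof.** See Appendix D.

Part (i) is sharp by Corollary 2. By part (ii) and Fubini's theorem, when $\gamma<d$ every estimator misses the parametric rate at almost every prior for some pair. Without A.1, the optimal dimension therefore jumps from $1$ to below $1/2$ as $\gamma$ crosses $d$. The estimator in (i) uses an exhaustive search and is not intended for computation.

## 4. Exceptional Priors for Multi-class Classification

For $\lambda$ classes, define $\mathcal X_\rho$ in the same way, as a subset of the open probability simplex. The simplex has dimension $\lambda-1$.

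**Theorem 6.** *Let $\lambda\ge2$. Under A.1 and A.2, Algorithm 1 satisfies*
$$\dim_H\mathcal X_\rho\le\lambda-2+\min\{1,\alpha(\rho)\}\qquad\text{for all }\rho\in(\rho_0,1/2].$$
*For every estimator, there are densities satisfying A.1 and A.2 for which $\dim_H\mathcal X_\rho$ is at least this large for all these $\rho$.*

**Proof.** See Appendix E.

## 5. Conclusion

No Hölder assumption guarantees a parametric benchmark at every prior. Smoothness instead controls the size of the exceptional set, whose optimal Hausdorff dimension is $\min\{1,d/(2\gamma)\}$. The condition $\gamma\ge d$ of Noshad et al. is exactly what is needed for an open dense set of good priors. It is also the threshold beyond which the densities may vanish, although the endpoint $\gamma=d$ remains open in that case.

## Appendix A. Proof of Theorem 1

Cubes are parallel to the axes, and "disjoint" refers to their interiors. The *core* of a cube is the concentric cube of half the side. A cube is *binary* if its side is a power of two.

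Fix smooth functions $\phi,\psi$ supported in the interior of $\Omega$. We require $0\le\phi\le1$, $\phi=1$ on the core, $\int\psi=0$ and $0<\|\psi\|_\infty\le1$. Let $\phi_Q,\psi_Q$ be their copies on a cube $Q$, obtained by translating and scaling the argument. We use two elementary facts.

*Packing.* Binary cubes whose total volume is at most that of a binary cube $Q$ can be placed disjointly in $Q$. Place them in decreasing order of size. At each step, the unused part of $Q$ is a nonempty union of grid cubes of the current size.

*Smoothness.* For finitely many disjoint cubes $Q_j$ with sides in $[\ell,1]$,
$$\Big\|\sum_jc_j\phi_{Q_j}\Big\|_\gamma\le C\ell^{-\gamma}\max_j|c_j|, \tag{2}$$
and likewise for $\psi$. This follows by scaling, since at most two terms contribute at any two given points.

### Hiding a change in the Bayes error

Let $K\ge1$. Since $|\theta|$ is not a polynomial on $[-1,1]$, some finite signed measure annihilates all polynomials of degree at most $K$ but not $|\theta|$. Normalizing its positive and negative parts gives probability measures $\nu_{K,0},\nu_{K,1}$ with equal first $K$ moments and
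$$\kappa_K:=\|\psi\|_1\int|\theta|\,d(\nu_{K,1}-\nu_{K,0})>0 .$$

Start from a base pair of densities. A *block* consists of $m$ disjoint cubes $Q_1,\dots,Q_m$ of side $h$ on which the base pair equals the constant $(\tau(1-t),\tau t)$. It also has an order $K$ and an amplitude $0<a\le t_*/2$, where $t_*=\min(t,1-t)$.

To randomize the block, draw $\omega$ uniformly from $[0,1]$. Given $\omega$, draw $\theta_1,\dots,\theta_m$ independently from $(1-\omega)\nu_{K,0}+\omega\nu_{K,1}$. On $Q_j$, set
$$f_1=\tau(1-t-a\theta_j\psi_{Q_j}),\qquad f_2=\tau(t+a\theta_j\psi_{Q_j}).$$
This preserves both integrals and leaves each density at least half its base value. For a sample size $N$, define
$$\chi=N\tau h^da^2/t_*^2,\qquad \Delta=\kappa_K\tau a\,mh^d/4 .$$

**Lemma 7.** *Randomize countably many disjoint blocks independently, and fix $p$ and $\rho$. Suppose that, along some sequence of blocks and sample sizes,*
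$$|p-t|\le\kappa_Ka/4,\qquad\kappa_K^2m\to\infty,\qquad m\chi^{K/2}\to0,\qquad N^\rho\Delta\to\infty . \tag{3}$$
*Then $\Pr(p\in\mathcal X_\rho)=1$ for every estimator.*

**Proof.** Take a block in the sequence with $\chi\le1$, which holds eventually. Condition on all the other blocks.

*The target depends on $\omega$.* By (1),
$$\mathcal E_p=\text{const}-\frac{\tau h^d}2\sum_{j=1}^mG(\theta_j),\qquad G(\theta)=\int_\Omega|p-t-a\theta\psi| .$$
The function $G$ is $a$-Lipschitz and differs from $a|\theta|\,\|\psi\|_1$ by at most $|p-t|$. Hence
$$\int G\,d(\nu_{K,1}-\nu_{K,0})\ge\kappa_Ka-2|p-t|\ge\kappa_Ka/2 .$$
So $\mathbb E[\mathcal E_p\mid\omega]$ is affine in $\omega$, with slope at least $\Delta$ in absolute value. Moreover,
$$\operatorname{Var}(\mathcal E_p\mid\omega)\le m(\tau h^da/2)^2=\frac{4\Delta^2}{\kappa_K^2m}. \tag{4}$$

*The data barely depend on $\omega$.* Because $\int\psi=0$, the probability that $X\in Q_j$ does not depend on the $\theta$'s. It is at most $\tau h^d$. Condition on which observations fall in which cube, and let $n_j$ be the number in $Q_j$. The law of the observations outside the block does not depend on $\omega$.

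Given $X\in Q_j$, the observation $(X,T)$ has density $1+\theta_jb$ with respect to its law at $\theta_j=0$. Here $b=-a\psi_{Q_j}(X)/(1-t)$ if $T=1$, and $b=a\psi_{Q_j}(X)/t$ if $T=2$. Under that law, $b$ has mean zero and $|b|\le a/t_*$. Given $\omega$, the $n_j$ observations have joint density
$$\sum_{S\subset\{1,\dots,n_j\}}\mathbb E\big[\theta_j^{|S|}\mid\omega\big]\prod_{i\in S}b(X_i,T_i).$$
The products are orthogonal. Their coefficients lie in $[-1,1]$ and do not depend on $\omega$ when $S$ has at most $K$ elements. By the Cauchy–Schwarz inequality, the total variation distance to the law at $\omega=0$ is at most
$$\Big(\sum_{k>K}\binom{n_j}k(a/t_*)^{2k}\Big)^{1/2}.$$
Different cubes are conditionally independent, and $\mathbb E\binom{n_j}k\le(N\tau h^d)^k/k!$. Sum over the cubes and apply Jensen's inequality. The law of the whole sample given $\omega$ is then within
$$m\Big(\sum_{k>K}\chi^k/k!\Big)^{1/2}\le m\chi^{K/2}$$
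of its law at $\omega=0$.

*Conclusion.* Let $\zeta>0$. If the sample were independent of $\omega$, any estimate would lie within $2\zeta\Delta$ of $\mathbb E[\mathcal E_p\mid\omega]$ with probability at most $4\zeta$. Together with (4) and Chebyshev's inequality, this gives
$$\Pr\big(|\widehat{\mathcal E}_N-\mathcal E_p|\le\zeta\Delta\big)\le4\zeta+m\chi^{K/2}+\frac4{\zeta^2\kappa_K^2m}. \tag{5}$$
The same bound holds after averaging over the other blocks.

Let $A_M$ be the event that the random pair satisfies $\sup_NN^\rho R_N(p)\le M$. For each such pair, the estimation error is at most $2MN^{-\rho}$ with probability at least $3/4$. By (3), eventually $2MN^{-\rho}\le\zeta\Delta$. Passing to the limit in (5) gives $\frac34\Pr(A_M)\le4\zeta$. Let $\zeta\to0$ and take the union over integers $M$. ∎

### Sharing the domain among the priors

Choose $\beta$ with $\overline{\dim}_B\Gamma<\beta<d/\gamma$, and put $\delta_n=2^{-n^2}$ for $n\ge0$. Let $\mathcal J_n$ be the family of intervals $[k\delta_n,(k+1)\delta_n)$ that meet $\Gamma$. These families form a tree with root $[0,1)$. For each interval $J$, choose $t_J\in J\cap\Gamma$, and let $3J$ be the concentric closed interval of three times the length.

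**Lemma 8.** *There are $c>0$, a function $u\in C^\gamma$ with $0<u<1$ and $\int u=1/2$, and pairwise disjoint binary cubes $B_J\subset\Omega$, such that $u=t_J$ on $B_J$ and*
$$|B_J|\ge v_J:=c\big(8^{-dn}\mu(3J)+\delta_n^\beta\big)\qquad\text{for all }n\text{ and }J\in\mathcal J_n .$$

**Proof.** For $J\in\mathcal J_n$, define
$$W_J=\sum_{k\ge0}4^{d(k+1)}\sum_{J'\in\mathcal J_{n+k},\ J'\subset J}v_{J'} .$$
We have $\sum_{J\in\mathcal J_n}\mu(3J)\le4\mu(\mathbb R)$. Also $(\#\mathcal J_n)\delta_n^\beta\le C2^{-c'n^2}$ for some $c'>0$, by the choice of $\beta$. So the series converge, and we can choose $c$ to make $W_{[0,1)}=2^{-d}$. By definition,
$$W_J=4^d\Big(v_J+\sum_{J'\text{ child of }J}W_{J'}\Big). \tag{6}$$

We construct binary cubes $Q_J$ with $|Q_J|\ge W_J$, starting with $[0,1/2]^d$ at the root. Given $Q_J$, round $v_J$ and each child's $W_{J'}$ up to a power of $2^d$. By (6), the rounded volumes sum to at most $2^{-d}W_J$, which is at most the volume of the core of $Q_J$. Pack cubes $B_J$ and $Q_{J'}$ of these volumes into that core. The resulting cubes $B_J$ are pairwise disjoint.

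Let $t_J^-$ be the value chosen for the parent of $J$, with $t_J^-=1/2$ at the root. Put
$$u_0=\sum_{n\ge0}\ \sum_{J\in\mathcal J_n}(t_J-t_J^-)\,\phi_{Q_J}.$$
In generation $n\ge1$, the coefficients are at most $\delta_{n-1}$ in absolute value and the sides are at least $(c\delta_n^\beta)^{1/d}$. By (2), that generation has norm $O(\delta_{n-1}\delta_n^{-\beta\gamma/d})$. This is summable because $\beta\gamma/d<1$. Hence $u_0\in C^\gamma$.

On $Q_J$, the earlier generations sum to $t_J^--1/2$. Adding the term for $J$ replaces $t_J^-$ by a convex combination of $t_J^-$ and $t_J$. So $1/2+u_0$ takes values in the convex hull of $\Gamma\cup\{1/2\}$, and it equals $t_J$ on $B_J$.

Finally, set $u(x)=1/2+u_0(x)-u_0(\mathbf 1-x)$, where $\mathbf 1=(1,\dots,1)$. The last two terms have disjoint supports and their integrals cancel, so $u$ has all the stated properties. ∎

**Proof of Theorem 1.** Take the base pair $(2(1-u),2u)$. Choose orders $K_n\to\infty$ so slowly that $\kappa_{K_n}\ge4/n$ for large $n$. Let $a_n=n\delta_n$, and let $h_n$ be the power of two with
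$$n^3\delta_n\le h_n^\gamma<2^\gamma n^3\delta_n .$$
Uniformly in $J\in\mathcal J_n$,
$$|B_J|/h_n^d\ge\delta_n^{\beta-d/\gamma+o(1)}\to\infty. \tag{7}$$
For all sufficiently large $n$, we can therefore divide each $B_J$ into cubes of side $h_n$. These form a block with $\tau=2$, $t=t_J$, amplitude $a_n$ and order $K_n$. Randomize all these blocks independently.

By (2), the perturbations of generation $n$ have norm $O(a_nh_n^{-\gamma})=O(n^{-2})$. Every resulting pair therefore lies in $\mathcal F_\gamma$, with nonrandom bounds.

Fix $p\in\Gamma$ and $\rho$ as in the theorem. Choose $s$ and $\eta>0$ such that
$$\underline{\dim}(\mu,p)<s,\qquad s+\rho\eta<\alpha(\rho).$$
Let $J_n\in\mathcal J_n$ contain $p$. There are arbitrarily small $r$ with $\mu([p-r,p+r])\ge r^s$. If $\delta_{n+1}<r\le\delta_n$, then $\mu(3J_n)\ge\delta_{n+1}^s$. Consequently $|B_{J_n}|\ge\delta_n^{s+o(1)}$ along an infinite sequence of $n$.

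Along that sequence, use the block in $B_{J_n}$ and the sample size $N=\lfloor\delta_n^{\eta-2-d/\gamma}\rfloor$. We check the four conditions in (3).

1. We have $|p-t_{J_n}|\le\delta_n\le\kappa_{K_n}a_n/4$.
2. By (7), $\kappa_{K_n}^2m\ge16m/n^2\to\infty$.
3. Since $t_*$ is bounded below, $\chi=\delta_n^{\eta+o(1)}$. Also $m\le\delta_n^{-d/\gamma}$ and $K_n\to\infty$. Hence $m\chi^{K_n/2}\to0$.
4. Since $\Delta\ge2\delta_n|B_{J_n}|$ and $2+d/\gamma=1/\rho_0$, we have $N^\rho\Delta\ge\delta_n^{\,s+\rho\eta-\alpha(\rho)+o(1)}\to\infty$.

Lemma 7 completes the proof. ∎

## Appendix B. Proof of Theorem 3

The following lemma holds for any number of classes.

**Lemma 9.** *Assume A.2. Suppose that, for some $s\in[0,1]$ and $C<\infty$,*
$$\big|\{|g_i-g_j|\le t\}\big|\le Ct^s\qquad\text{for all }t>0\text{ and }i\ne j. \tag{8}$$
*Then Algorithm 1 has $R_N=O(N^{-1/2}+N^{-(1+s)\rho_0})$. If $(1+s)\rho_0>1/2$, the limit law in Theorem 3(iii) holds.*

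**Proof.** Fix a Bayes classifier $\mathcal C^*$. For a classifier $\mathcal C$, let $D(\mathcal C)=\int(g_{\mathcal C^*(x)}(x)-g_{\mathcal C(x)}(x))\,dx$ be its excess error, and let $V(\mathcal C)=\Pr(\mathcal C(X)\ne\mathcal C^*(X))$. Splitting according to whether the integrand exceeds $t$, (8) gives $V\le C(t^s+D/t)$. Hence $V\le CD^{s/(1+s)}$.

*One good candidate.* Let $\mathcal C_0$ be a candidate with $L=q+1$ and $\varepsilon\asymp n^{-1/(2\gamma+d)}$. It exists for large $n$. Put $r=n^{-\rho_0}$. By Taylor's theorem and the interpolation identity,
$$\mathbb E\hat g_i(x)=\sum_lw_l\int_\Omega g_i\big(x+\xi_l\varepsilon(y-x)\big)\,dy=g_i(x)+O(\varepsilon^\gamma).$$
Each count is binomial with mean $O(n\varepsilon^d)$, and $n\varepsilon^d\to\infty$. Its sixth central moment is thus $O((n\varepsilon^d)^3)$. It follows that $\mathbb E|\hat g_i(x)-g_i(x)|^6\le Cr^6$ uniformly in $x$.

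If $\mathcal C^*(x)=i$ and $\mathcal C_0(x)=j$, then $|g_i-g_j|\le|\hat g_i-g_i|+|\hat g_j-g_j|$ at $x$. The inequalities of Minkowski and Markov give
$$\big(\mathbb ED(\mathcal C_0)^2\big)^{1/2}\le C\sum_{i\ne j}\int|g_i-g_j|\min\Big(1,\frac r{|g_i-g_j|}\Big)^3\le Cr^{1+s}\sum_{k\ge0}2^{k(s-2)}.$$
The last step applies (8) at $t=2^kr$.

*Selection.* Let $\widehat D(\mathcal C)$ be the error frequency of $\mathcal C$ minus that of $\mathcal C^*$ on the second fold. Put $\ell=(\log n)/n$, and condition on the first fold. By Bernstein's inequality and a union bound, with probability at least $1-n^{-2}$ every candidate satisfies
$$|\widehat D-D|\le C(\sqrt{V\ell}+\ell)\le\tfrac12D+C\ell^{(1+s)/(2+s)} .$$
The second step is Young's inequality. On this event the selected classifier $\widehat{\mathcal C}$ satisfies
$$D(\widehat{\mathcal C})\le3D(\mathcal C_0)+C\ell^{(1+s)/(2+s)}.$$
The last term is $o(n^{-1/2})$ if $s>0$, and $o(r)$ if $s=0$. Therefore
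$$\big(\mathbb ED(\widehat{\mathcal C})^2\big)^{1/2}=O(r^{1+s})+o(n^{-1/2}).$$

*Evaluation.* On the third fold, the error frequency of $\widehat{\mathcal C}$ minus that of $\mathcal C^*$ has conditional mean $D(\widehat{\mathcal C})$ and conditional variance at most $V(\widehat{\mathcal C})/n$. This proves the risk bound.

If $(1+s)\rho_0>1/2$, then $s>0$ and $\mathbb EV(\widehat{\mathcal C})\to0$, so this difference is $o(n^{-1/2})$ in $L_2$. Up to such a remainder, the output is the error frequency of $\mathcal C^*$ on $3n$ independent samples. The central limit theorem finishes the proof. ∎

**Proof of Theorem 3.** Let $u=f_2/(f_1+f_2)\in C^\gamma$, and let $\mu_u$ be the image of Lebesgue measure under $u$. Since
$$g_1-g_2=(f_1+f_2)(p-u),$$
A.1 implies that (8) holds whenever $p$ lies outside
$$Z_s=\Big\{p:\ \sup_{t>0}t^{-s}\mu_u([p-t,p+t])=\infty\Big\}.$$
Clearly $Z_0$ is empty. For $s>0$, a finite measure has finite upper $s$-density at $\mathcal H^s$-almost every point (Mattila, 1995, Theorem 6.9). Thus $\mathcal H^s(Z_s)=0$.

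Part (i) follows from Lemma 9 with $s=0$ and $s=\alpha(\rho)$. Part (iii) holds outside $\bigcap_{d/(2\gamma)<s\le1}Z_s$, which has dimension at most $d/(2\gamma)$.

For (ii), let $Z=u(\{x\in\Omega:\nabla u(x)=0\})$, a compact set. The function $u$ extends to $\mathbb R^d$ with the same smoothness. The critical values of a real $C^d$ function on $\mathbb R^d$ form a null set (Morse, 1939). For $\gamma>1$, the critical values of a $C^\gamma$ function on a ball have upper box dimension at most $d/\gamma$ (Yomdin, 1983). When $\gamma=d=1$, this dimension bound is trivial. So $Z$ has the stated size.

If $p\notin Z$, then for small $t_0$ the compact set $\{|u-p|\le t_0\}$ is covered by finitely many cubes, on each of which one partial derivative of $u$ is bounded away from zero. Integrating first in that coordinate gives (8) with $s=1$. Since $2\rho_0>1/2$, Lemma 9 shows that $p\notin\mathcal X_{1/2}$. ∎

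## Appendix C. Proofs of Corollaries 2 and 4

We use Frostman's lemma: a Borel set in $\mathbb R$ has positive $\mathcal H^s$ measure if and only if it carries a nonzero finite measure satisfying
$$\mu([x-r,x+r])\le r^s\qquad\text{for all }x\text{ and }r>0 \tag{9}$$
(Mattila, 1995, Theorem 8.8).

**Proof of Corollary 2.** For $0<s\le1$, let $S_s$ be the set of integers $k\ge1$ for which the fractional part of $k\sqrt2$ is less than $s$. These sets increase with $s$, and $S_s$ has density $s$ by equidistribution.

Let $\mu_s$ be the law of $\sum_{k\in S_s}e_k2^{-k}$, with independent fair bits $e_k$, mapped affinely from $[0,1]$ to $I$. Its support $\Gamma_s$ increases with $s$. An interval of radius $r$ centered in $\Gamma_s$ has mass $r^{s+o(1)}$, uniformly in the center. Hence $\overline{\dim}_B\Gamma_s=s$, and every Borel set of positive $\mu_s$ measure has Hausdorff dimension at least $s$. The measure $\mu_1$ is uniform on $I$.

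Let $s_*=\min\{1,d/(2\gamma)\}$, and enumerate the rationals in $(0,s_*]$ as $s_1,s_2,\dots$. Since $s_*<d/\gamma$, Theorem 1 applies to
$$\Gamma=\Gamma_{s_*},\qquad\mu=\sum_j2^{-j}\mu_{s_j}.$$
We have $\underline{\dim}(\mu,p)\le s_j$ on $\Gamma_{s_j}$. By Fubini's theorem, almost surely $\mu_{s_j}(\mathcal X_\rho)=1$ for all $j$ and all rational $\rho$ with $\alpha(\rho)>s_j$. Monotonicity extends this to real $\rho$. This proves the dimension bound in (i). If $\alpha(\rho)>1$, then $s_*=1$, and the choice $s_j=1$ proves the remaining assertion.

For (ii), take $\Gamma=I$, which is allowed because $1<d/\gamma$. Let $\mu$ have an atom at every rational in $I$. Almost surely, all these rationals belong to $\mathcal X_\rho$ for every rational $\rho>\rho_0$. The intersection of these sets is a $G_\delta$ set and equals $\bigcap_{\rho>\rho_0}\mathcal X_\rho$. ∎

**Proof of Corollary 4.** Suppose both inequalities hold, and choose $s$ with $\dim_HE<s<\alpha(\rho)$. For each $k\ge1$, cover $E$ by intervals with centers $x_{k,i}$ and radii $r_{k,i}>0$ such that $\sum_ir_{k,i}^s\le2^{-k}$. Let $\mu$ be the sum of point masses of size $r_{k,i}^s$ at the $x_{k,i}$. Then $\mu$ is finite, and $\underline{\dim}(\mu,p)\le s$ for every $p\in E$. Apply Theorem 1 to the closure of $E$, which has the same upper box dimension.

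Conversely, let $E$ be $\rho$-hard, and consider Algorithm 1. If $\dim_HE>\alpha(\rho)$, then $\alpha(\rho)<1$ and $E$ carries a nonzero measure satisfying (9) with $s=\alpha(\rho)$. By Fubini's theorem, $\mathcal X_\rho$ almost surely has full measure for it. This contradicts Theorem 3(i).

If $\overline{\dim}_BE>d/\gamma$, then $\gamma>d$. Almost surely, $\mathcal X_\rho\subset\mathcal X_{1/2}$ contains a fixed countable dense subset of $E$. This contradicts Theorem 3(ii). ∎

## Appendix D. Proof of Theorem 5

### Upper bound

We bound the density estimation error by an envelope that is deterministic and does not depend on the prior. We can then integrate over priors.

Let $\mathcal S$ be the class of sets $Q\cap\{P>0\}\cap\{P'>0\}$, where $Q$ is a dyadic subcube of $\Omega$ and $P,P'$ are polynomials of degree at most $q$. This class has finite VC dimension.

Put $n=\lfloor N/2\rfloor$ and $v=(\log n)^2/n$. Let $\hat\pi_i(S)$ be the fraction of the first $n$ observations that have label $i$ and lie in $S$. Write $g(S)=\int_Sg$.

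For a fixed VC class, with probability at least $1-1/n$, the square roots of the true and empirical probabilities of all its sets differ by at most $C\sqrt{(\log n)/n}$. This follows from the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). So for large $n$, with probability at least $1-2/n$,
$$\sup_{S\in\mathcal S}\Big|\sqrt{\hat\pi_i(S)}-\sqrt{g_i(S)}\Big|\le\sqrt v,\qquad i=1,2. \tag{10}$$

Fix a sequence of nonnegative $C^\gamma$ functions that contains, for every integer $H$, a uniformly dense subset of $\{g\ge0:\|g\|_\gamma\le H\}$. Among its members with
$$\sup_{S\in\mathcal S}\Big|\sqrt{\hat\pi_i(S)}-\sqrt{g(S)}\Big|\le2\sqrt v,$$
let $\hat g_i$ be the first that minimizes $\lceil\|g\|_\gamma\rceil$. Take $\hat g_i=0$ if there is none. The supremum is unchanged on restricting to polynomials with rational coefficients, so this choice is measurable. The estimator is the error frequency of $\arg\max_i\hat g_i$ on the remaining observations.

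Put $F=f_1+f_2$ and $H=2\max_i\lceil\|f_i\|_\gamma\rceil$. Under (10), any member within $v$ of $g_i$ in uniform norm is admissible. Hence both errors $\hat g_i-g_i$ belong to
$$\mathcal G_v=\Big\{e:\ \|e\|_\gamma\le H,\quad|e(S)|\le6\sqrt{vF(S)}+9v\ \text{ for all }S\in\mathcal S\Big\}.$$
The envelope $\sigma_v(x)=\sup_{e\in\mathcal G_v}|e(x)|$ is continuous, is nondecreasing in $v$, and does not depend on $p$. With $u=f_2/F$ on $\{F>0\}$, we obtain
$$R_N(p)\le D_v(p)+O(N^{-1/2}),\qquad D_v(p):=\int_{F>0}F|p-u|\,\mathbf 1\{F|p-u|\le2\sigma_v\}. \tag{11}$$

**Lemma 10.** *Let $0<v\le1$ and $v^{\gamma/(\gamma+d)}\le\tau\le2\|F\|_\infty$, and put $r=(\tau v)^{\rho_0}$. Then*
$$\big|\{F\le\tau,\ \sigma_v>t\}\big|\le Cr^2/t^2\qquad\text{for }0<t\le\tau,$$
*where $C$ does not depend on $v$, $\tau$ or $t$.*

**Proof.** The lower bound on $\tau$ gives $r\le\tau$. Choose a dyadic side $h\le1$ with $h^\gamma\asymp r$. Then $\tau vh^{-d}\asymp r^2$.

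On a dyadic cube $Q$ of side $h$, the function $F$ and every $e\in\mathcal G_v$ are within $C_1r$ of their Taylor polynomials $P_F$ and $P_e$. The set
$$A=Q\cap\{P_F<\tau+2C_1r\}$$
contains $Q\cap\{F\le\tau\}$, and $F\le C\tau$ on $A$. We may assume $|A|>0$. On polynomials of degree at most $q$, define the norm
$$\|P\|_A=\sup_{B\subset A}\frac{\int_B|P|}{\Phi(|B|)},\qquad\Phi(y)=\sqrt{\tau vy}+v+ry,$$
where $B$ ranges over measurable sets.

We claim that $\|P_e\|_A\le C$ for all $e\in\mathcal G_v$. For $t\ge0$, each of the two sets $S=A\cap\{\pm P_e>t\}$ belongs to $\mathcal S$. Hence
$$\int_S|P_e|\le|e(S)|+C_1r|S|\le C\Phi(|S|).$$
Adding the two bounds controls the ratio for $B=A\cap\{|P_e|>t\}$. If $P_e$ is not constant, these sets attain every volume in $[0,|A|]$ and maximize the integral at that volume. If $P_e$ is a nonzero constant, then $A$ is such a set, and it is extremal because $y/\Phi(y)$ increases. This proves the claim.

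Auerbach's lemma says that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Let $P_1,\dots,P_k$ be such a basis, where $k=\binom{q+d}{d}$. Then
$$\sigma_v\le C_1r+C\sum_{j=1}^k|P_j|\qquad\text{on }A .$$
The volume $y=|A\cap\{|P_j|>t\}|$ satisfies $ty\le\Phi(y)$. For $2r\le t\le\tau$, this gives $ty/2\le\sqrt{\tau vy}+v$, and so $y\le16\tau v/t^2$.

Thus $|A\cap\{\sigma_v>t\}|\le C\tau v/t^2$ whenever $C_2r\le t\le\tau$, for a suitable constant $C_2$. Summing over the $h^{-d}$ cubes proves the bound in this range. For $t<C_2r$ it is trivial. ∎

**Proof of Theorem 5(i).** The condition $\rho<\gamma/(\gamma+d)$ is equivalent to $\alpha(\rho)<\gamma/(\gamma+d)$. Choose $s$ with $\alpha(\rho)<s<\gamma/(\gamma+d)$, and put $\vartheta=(1+s)\rho_0$. Then
$$\max(\rho,s)<\vartheta<\frac{\gamma}{\gamma+d}.$$
Let $\mu$ be any finite measure on $(0,1)$ satisfying (9). Integrating first in $p$,
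$$\int D_v\,d\mu\le C\int_{F>0}F^{-s}\min(F,\sigma_v)^{1+s}.$$
Put $\tau_0=v^{\gamma/(\gamma+d)}$. The region $\{F\le\tau_0\}$ contributes at most $C\tau_0\le Cv^\vartheta$. For $\tau=2^j\tau_0\le2\|F\|_\infty$ with $j\ge1$, Lemma 10 bounds the contribution of $\{\tau/2<F\le\tau\}$ by
$$C\tau^{-s}\int_0^\tau t^s\min(1,r^2/t^2)\,dt\le C\tau^{-s}r^{1+s}=C\tau^{\vartheta-s}v^\vartheta .$$
Here we used $s<1$. Since $\vartheta>s$, summing over $j$ gives $\int D_v\,d\mu\le Cv^\vartheta$.

Take $\rho<\rho'<\vartheta$. Then $\sum_k2^{k\rho'}D_{2^{-k}}(p)$ is $\mu$-integrable, and hence finite $\mu$-almost everywhere. Since $D_v$ is nondecreasing in $v$, it follows that $D_v(p)=O(v^{\rho'})$ for $\mu$-almost every $p$. By (11), $\mu(\mathcal X_\rho)=0$. Frostman's lemma now gives $\mathcal H^s(\mathcal X_\rho)=0$. Let $s$ decrease to $\alpha(\rho)$. ∎

### Lower bound

**Proof of Theorem 5(ii).** Consider the triples $(K,t,a)$ with integer $K\ge1$, rational $t\in(0,1)$ and rational $0<a\le t_*/2$. List them as $(K_n,t_n,a_n)$, $n\ge1$, so that each occurs infinitely often.

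Pack binary cubes $B_n$ of volume $\asymp n^{-2}$ into $[0,1/2]^d$. Let $h_n$ be $2^{-n}$ times the side of $B_n$. Divide $B_n$ into a family $\mathcal Q_n$ of cubes of side $2h_n$, and put $\tau_n=h_n^\gamma/n^2$. Take the base pair
$$(f_1,f_2)=\sum_n\tau_n\,(1-t_n,\ t_n)\sum_{Q\in\mathcal Q_n}\phi_Q+(c_1,c_2)\,\phi_{[1/2,1]^d},$$
where $c_1,c_2>0$ make both integrals equal to one.

The cores of the cubes in $\mathcal Q_n$ form a block with side $h_n$ and parameters $\tau_n,t_n,a_n,K_n$. Randomize these blocks independently. By (2), the $n$th term and its perturbation have norm $O(n^{-2})$, so A.2 holds.

Given $p$ and $\rho>\gamma/(\gamma+d)$, choose $\eta>0$ with $\rho(\gamma+d-\eta)>\gamma$. Then choose a triple with $K>2d/\eta$ and $|p-t|\le\kappa_Ka/4$. Along its occurrences in the list, take $N=\lfloor h_n^{\eta-\gamma-d}\rfloor$. We have
$$m=h_n^{-d+o(1)},\qquad\chi=h_n^{\eta+o(1)},\qquad\Delta=h_n^{\gamma+o(1)} .$$
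All conditions in (3) hold, and Lemma 7 applies. ∎

## Appendix E. Proof of Theorem 6

The case $\lambda=2$ has been proved, so let $\lambda\ge3$.

**Upper bound.** We may assume $s=\alpha(\rho)\le1$. For $i\ne j$,
$$g_i-g_j=(p_i+p_j)(f_i+f_j)\Big(\frac{p_i}{p_i+p_j}-\frac{f_j}{f_i+f_j}\Big).$$
As in Appendix B, (8) holds for this pair of classes unless $p_i/(p_i+p_j)$ lies in a set $Z^{ij}$ with $\mathcal H^s(Z^{ij})=0$.

This ratio and the other $\lambda-2$ priors are smooth coordinates on the open simplex. In these coordinates, the excluded set lies in $Z^{ij}\times[0,1]^{\lambda-2}$, which has dimension at most $s+\lambda-2$. By Lemma 9, $\mathcal X_\rho$ lies in the finite union of the excluded sets.

**Lower bound.** Take the random pair from the proof of Corollary 2(i), and set $f_3=\dots=f_\lambda=1$. Write
$$\mathbf p=(wp,\ w(1-p),\ z),\qquad z=(p_3,\dots,p_\lambda),\qquad w=1-\sum_{k\ge3}p_k .$$
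The pair has a nonrandom positive lower bound. So for $z$ in a small open cube $U=(0,c)^{\lambda-2}$, classes $3,\dots,\lambda$ never attain the maximum, and
$$\mathcal E_{\mathbf p}=1-w+w\mathcal E_p .$$

Fix $z\in U$. A binary sample becomes a $\lambda$-class sample if each observation is independently replaced, with probability $p_k$ for each $k\ge3$, by a uniform point labelled $k$. Apply the given estimator to this sample and invert the affine relation above. Then average over the replacements and clip to $[0,1]$. The result is a binary estimator whose root MSE is at most $R_N(\mathbf p)/w$.

Theorem 1 therefore gives $\Pr(\mathbf p\in\mathcal X_\rho)=1$ whenever $p\in\Gamma_{s_j}$, $z\in U$ and $\alpha(\rho)>s_j$. By Fubini's theorem, almost surely $\mathcal X_\rho$ has full measure for the product of $\mu_{s_j}$ and Lebesgue measure on $U$. This holds simultaneously for all such $j$ and rational $\rho$, and then for real $\rho$ by monotonicity.

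The product measure gives mass at most $r^{s_j+\lambda-2+o(1)}$ to balls of radius $r$. Hence $\dim_H\mathcal X_\rho\ge s_j+\lambda-2$. Taking the supremum over admissible $j$ completes the proof. ∎
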